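# False Convergence of the Modified Gauss-Newton Method with the Three-Point Parabolic Step

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Whoever fits a non-linear regression by iteration must eventually decide that the parameter values have settled and report them as Least Squares estimates. Hartley (1961) supplied a justification. He proved that, if the sum of squares $Q$ is minimized exactly along each Gauss-Newton correction, then under mild conditions every point of accumulation solves the Least Squares equations.

For computation he proposed a cheaper step. One evaluates $Q$ at the beginning, middle and end of the correction and moves to the lowest point of the parabola through these three values. If $Q$ has not decreased, the segment is halved. We call this procedure the *short cut*, and we ask how far the guarantee extends to it. We speak of *false convergence* when the iterates converge to a point at which the Jacobian has full rank and the gradient of $Q$ is not zero.

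The question has a sharp answer in terms of the dimension $d$ of the smallest affine space containing all the vectors of expected responses. Consider a real analytic model with $m\ge2$ parameters whose Jacobian has full rank somewhere. If

$$d>\tfrac12m(m+3),\tag{1}$$

the short cut converges falsely for a non-empty open set of data and starting values. No other property of the model is needed. The bound cannot be lowered, because models which are quadratic in the parameters attain $d=\frac12m(m+3)$ and never exhibit false convergence.

After fixing the notation (Section 2) we describe the mechanism of failure (Section 3). The statements just made are proved in Section 4, where we also show that further fixed interpolation points do not remove the failure once $d$ is large enough.

The data constructed in Section 4 may have large residuals. Section 5 therefore examines Hartley's own illustration, the exponential regression with asymptote. Every data set with a non-degenerate fit admits false convergence once the origin of the input scale is moved far enough. We also give error-free data for which all of Hartley's conditions hold, his exact method finds the true parameters, and the short cut fails from the same starting values. Statistical consequences are drawn in Section 6, and earlier work is discussed in Section 7. Section 5 can be read directly after Section 3.

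## 2. The Formulation of the Problem

Let $y\in\mathbb R^n$ be the vector of responses and $f(\theta)$ the vector of their expectations, defined for $\theta$ in an open convex set $\Omega\subset\mathbb R^m$. Write $J$ for the Jacobian of $f$ and $Q(\theta)=|y-f(\theta)|^2$. Hartley's conditions are the following.

a. The function $f$ is twice continuously differentiable.

b. The matrix $J$ has rank $m$ throughout a bounded convex set $S$.

c. The starting vector $\theta_0$ is interior to $S$, and $Q(\theta_0)$ is less than the infimum of $Q$ outside $S$.

Condition a is assumed throughout. Where $J$ has rank $m$, the Gauss-Newton correction and the sum of squares along it are

$$D=(J^TJ)^{-1}J^T(y-f)=-(2J^TJ)^{-1}\nabla Q,\qquad \varphi(v)=Q(\theta+vD).\tag{2}$$

Thus $\varphi'(0)=-2|JD|^2$. The *exact method* replaces $\theta$ by $\theta+vD$, where $v$ minimizes $\varphi$ on $[0,1]$. Hartley's theorem says that under a to c its iterates stay in $S$ and all their points of accumulation are stationary for $Q$.

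The short cut begins each cycle with $h=1$. It interpolates $\varphi$ at $0,h/2,h$ by a parabola and takes as trial step a point $v$ of $[0,h]$ where the parabola is least. The step is accepted if $\varphi(v)<\varphi(0)$. Otherwise $h$ is halved and the calculation is repeated.

For $h=1$ the parabola is $\varphi(0)+\alpha v+\beta v^2$, where

$$\alpha=4\varphi(\tfrac12)-\varphi(1)-3\varphi(0),\qquad \beta=2\{\varphi(1)-2\varphi(\tfrac12)+\varphi(0)\}.\tag{3}$$

Its vertex is

$$V=-\alpha/(2\beta),\tag{4}$$

which is Hartley's formula for $v_{\min}$. In all our examples the search segment lies in $\Omega$, and $\beta>0$ and $0<V<1$ in every cycle. The examples are therefore independent of what a program does in the remaining cases. We shall often use the following values of the linear expression $\alpha$:

$$\varphi=1,\ v,\ v^2,\ v^3,\ v^4\quad\text{gives}\quad \alpha=0,\ 1,\ 0,\ -\tfrac12,\ -\tfrac34 .\tag{5}$$

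## 3. The Iteration Near a Trap

We regard $\alpha$, $\beta$ and $V$ as functions of $\theta$. A dot denotes differentiation along the field $D$, so that $\dot\alpha=\nabla\alpha\cdot D$. We call $\theta^\circ$ a *trap* if $J$ has rank $m$ there, $\theta^\circ+D\in\Omega$, and

$$D\ne0,\qquad \alpha=0,\qquad 0<\dot\alpha<2\beta .\tag{6}$$

At a trap the parabola has slope zero at $v=0$, although $\varphi'(0)<0$. By (4),

$$V(\theta^\circ)=0,\qquad -1<\dot V(\theta^\circ)<0 .\tag{7}$$

**Theorem 1.** *Every neighborhood of a trap contains a ball $U$ of starting values from which the short cut converges falsely, to a point of that neighborhood. In every cycle $Q$ decreases strictly and no halving takes place. The same ball serves for all data close to $y$ and all models close to $f$ in the $C^2$ norm near the search segment.*

*Proof.* By (2) and (7) there are a closed ball $W$ of small radius $\rho$ about $\theta^\circ$, and constants $M$ and $0<\mu_1<\mu_2<1$, with the following properties. On $W$ the rank of $J$ is $m$, $\beta>0$ and $|D|<M$. For all $\theta,\theta'\in W$,

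$$\mu_1<1+\nabla V(\theta')\cdot D(\theta)<\mu_2,\qquad \nabla Q(\theta')\cdot D(\theta)<0.\tag{8}$$

Choose $0<\eta<1$ with $M\eta/(1-\mu_2)<\rho/2$. The conditions

$$|\theta_0-\theta^\circ|<\rho/2,\qquad 0<V(\theta_0)<\eta\tag{9}$$

define an open set. It contains $\theta^\circ-sD(\theta^\circ)$ for small $s>0$. Let $U$ be a closed ball in this set.

Put $\theta_{t+1}=\theta_t+V(\theta_t)D(\theta_t)$. Suppose that $\theta_i\in W$ and $0<V(\theta_i)<\mu_2^i\eta$ for $i\le t$. The total length of the steps up to $\theta_{t+1}$ is less than $\rho/2$, so $\theta_{t+1}\in W$. The mean value theorem and (8) give

$$Q(\theta_{t+1})<Q(\theta_t),\qquad \mu_1V(\theta_t)<V(\theta_{t+1})<\mu_2V(\theta_t).$$

Hence the trial step is accepted and the induction continues. The steps are summable, and at their limit in $W$ we have $\nabla Q\ne0$ by (8).

All the conditions imposed on $W$ and $U$ are strict inequalities on compact sets. They survive small changes of $y$ and $f$. ∎

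The argument applies to any continuously differentiable step function $V$ satisfying (7) at a non-stationary point of full rank.

## 4. The Models for Which False Convergence Occurs

We begin with models for which the short cut is safe.

**Theorem 2.** *If every component of $f$ is a polynomial of degree at most two on $\mathbb R^m$, the short cut does not converge falsely for any data or starting value.*

*Proof.* Write $f(\theta+vD)-y=r+vJD+v^2w$ and $s=|JD|^2$. Then

$$\varphi(v)=|r|^2-2sv+(s+2r\cdot w)v^2+2(JD\cdot w)v^3+|w|^2v^4 .$$

By (5), rescaled to $[0,h]$, the parabola through $0,h/2,h$ has initial slope

$$-2s-h^2\,JD\cdot w-\tfrac34h^3|w|^2\ \le\ -2s+\tfrac13hs\ \le\ -\tfrac53s .\tag{10}$$

The first inequality follows by maximizing $h^2\sqrt s\,|w|-\frac34h^3|w|^2$ over $|w|$.

Suppose that $\theta_t$ converges falsely. For large $t$, $s$ is bounded away from zero. The second derivative of each parabola is a value of $\varphi''$ on $[0,1]$, and so is bounded. There is therefore a $\delta\in(0,1)$ such that, for all large $t$, every trial step is at least $\min(h,\delta)$.

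After reducing $\delta$ we also have $\varphi(v)<\varphi(0)$ for $0<v\le\delta$. Halving then stops with $h\ge\delta/2$, and the accepted step is at least $\delta/2$. Since $D(\theta_t)$ has a non-zero limit, this contradicts $\theta_{t+1}-\theta_t\to0$. ∎

Recall that $d$ is the dimension of the affine hull of $f(\Omega)$. The model whose components are all the monomials $\theta_i$ and $\theta_i\theta_j$ has full rank everywhere and has $d=\frac12m(m+3)$. Theorem 2 thus shows that the bound for $m\ge2$ in our main theorem is best possible.

**Theorem 3.** *Let $f$ be real analytic, with $J$ of rank $m$ somewhere. Suppose that $m\ge2$ and $d>\frac12m(m+3)$, or that $m=1$ and $d\ge4$. Then every non-empty open subset of $\Omega$ contains a trap for some data $y$. In particular, the short cut converges falsely on a non-empty open set of pairs $(y,\theta_0)$.*

The idea is to choose the residual so that, on a small scale, the iteration imitates steepest descent on a polynomial. Three lemmas describe the polynomials that are available.

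Let $O_j(\theta)\subset\mathbb R^n$ be the span of the partial derivatives of $f$ of orders $1$ to $j$. Let $n_j$ be its largest dimension on $\Omega$. Then

$$n_1=m,\qquad n_j\le\binom{m+j}{m}-1.$$

Fix $N\ge4$. By analyticity, the points where $\dim O_j=n_j$ for all $j\le N$ form a dense open set. Choose $\theta^\circ$ in this set. The short cut commutes with affine changes of the parameters, so we may suppose that $J^TJ=I$ at $\theta^\circ$.

For $2\le j\le N$ let $F_j$ be the vector space of homogeneous polynomials

$$H(\xi)=\frac1{j!}\,\nu\cdot f^{(j)}(\theta^\circ)[\xi,\dots,\xi],\qquad \nu\perp O_{j-1}(\theta^\circ).\tag{11}$$

Its dimension is $n_j-n_{j-1}$. These are the higher fundamental forms of the expectation surface. The first lemma is classical (see Griffiths and Harris (1979)), and we include its short proof.

**Lemma 1.** *(i) If $3\le j\le N$ and $H\in F_j$, every directional derivative $\partial_wH$ belongs to $F_{j-1}$. (ii) If $2\le j\le N$ and $F_j=0$, then $d=n_{j-1}$.*

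*Proof.* (i) Since $O_{j-1}$ has constant dimension near $\theta^\circ$, the vector $\nu$ in (11) extends to a smooth field orthogonal to $O_{j-1}(\theta)$. Differentiate the identities $\nu\cdot f^{(i)}=0$, $1\le i\le j-1$, in the direction $w$. This gives

$$\partial_w\nu\cdot f^{(i)}=-\nu\cdot f^{(i+1)}[w,\cdot].$$

The cases $i\le j-2$ show that $\partial_w\nu\perp O_{j-2}$. The case $i=j-1$ shows that $-\partial_w\nu$ represents $\partial_wH$.

(ii) Near $\theta^\circ$ we have $O_j=O_{j-1}$. A basis of $O_{j-1}$ chosen among the derivatives of $f$ thus has its own derivatives in $O_{j-1}$, so this subspace is locally constant. It contains the first derivatives, and hence contains $f(\theta)-f(\theta^\circ)$ for $\theta$ near $\theta^\circ$. By analyticity the same holds on $\Omega$. Thus $d\le n_{j-1}$, and the reverse inequality is immediate. ∎

Now take a unit vector $u$ and forms $H_j\in F_j$, and put

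$$P(\xi)=\tfrac12|\xi-u|^2+H_2(\xi)+\dots+H_N(\xi).\tag{12}$$

By the *limiting problem* we mean the calculation of Section 2 with $P$ in place of $Q$ and $-\nabla P$ in place of $D$. Its correction at $\xi=0$ is $u$.

**Lemma 2.** *If (6) holds at $\xi=0$ in the limiting problem, then $f$ has traps arbitrarily near $\theta^\circ$ for suitable data.*

*Proof.* Let $\nu_j$ represent $H_j$ in (11). For $\epsilon>0$ take

$$y=f(\theta^\circ)+\epsilon J(\theta^\circ)u-\sum_{j=2}^N\epsilon^{2-j}\nu_j .\tag{13}$$

Write $\Delta=f(\theta^\circ+\epsilon\xi)-f(\theta^\circ)$. Then $Q(\theta^\circ+\epsilon\xi)=\text{const}+2\epsilon^2P_\epsilon(\xi)$, where

$$P_\epsilon(\xi)=\tfrac12\left|\epsilon^{-1}\Delta-J(\theta^\circ)u\right|^2+\sum_j\epsilon^{-j}\nu_j\cdot\Delta .$$

The Taylor terms of $\nu_j\cdot\Delta$ of order less than $j$ vanish. Hence $P_\epsilon\to P$ as $\epsilon\to0$, with all derivatives, uniformly on bounded sets. By (2),

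$$\epsilon^{-1}D(\theta^\circ+\epsilon\xi)=-(J^TJ)^{-1}\nabla P_\epsilon(\xi)\longrightarrow-\nabla P(\xi)$$

in the same sense.

The step $V$ is unchanged when $Q$ is multiplied by a positive number or shifted by a constant. As a function of $\xi$, it therefore converges in $C^1$ near $0$ to the step of the limiting problem. The latter has a simple zero at $0$ along the line $\mathbb Ru$. For small $\epsilon$ the former has a zero near $0$, at which the strict inequalities in (6) still hold. The search segment has length $O(\epsilon)$ and lies in $\Omega$. ∎

**Lemma 3.** *Suppose $F_N\ne0$. For every polynomial $p(v)$ of degree at most $N$ with $p'(0)=-1$, there is a polynomial (12) with $\nabla P(vu)=p'(v)u$ for all real $v$.*

*Proof.* Take $H\in F_N$, $H\ne0$, and let $u$ maximize $|H|$ on the unit sphere. Then $\nabla H(vu)=NH(u)v^{N-1}u$. By Lemma 1, $\partial_u^{N-j}H\in F_j$ for $2\le j\le N$. Its gradient at $vu$ is obtained by differentiating the preceding identity $N-j$ times in $v$, and so is a non-zero multiple of $v^{j-1}u$. Suitable multiples of these forms give the result. ∎

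In the situation of Lemma 3 the limiting problem keeps to the line $\mathbb Ru$. At $\xi=su$ we have $\varphi(v)=p(s-vp'(s))$, apart from a fixed constant. At $\xi=0$, therefore,

$$\varphi(v)=p(v),\qquad \dot\varphi(v)=p'(v)\{1-vp''(0)\}.\tag{14}$$

*Proof of Theorem 3.* Take $N=4$ and choose $\theta^\circ$ in the given open set. By Lemma 2 it suffices to produce a trap in the limiting problem.

*First case: $F_4\ne0$.* Apply Lemma 3 with

$$p(v)=2v^4-5v^3+5v^2-v .$$

At $v=0,\frac12,1$ formula (14) gives $\varphi=0,\frac14,1$ and $\dot\varphi=-1,-5,-18$. Thus $\alpha=0$, $\beta=1$ and $\dot\alpha=1$, as required. This case includes $m=1$, since then $d\ge4>n_3$ and Lemma 1(ii) applies.

*Second case: $F_4=0$.* Now $m\ge2$, and Lemma 1(ii) and (1) give

$$\dim F_2+\dim F_3=d-m>\tfrac12m(m+1).$$

Hence either $F_2$ contains all quadratic forms and $F_3\ne0$, or $\dim F_3\ge2$.

We claim that there are $H\in F_3$ and a unit vector $u$, with $H(u)\ne0$, such that for $g=\nabla H(u)$ the map

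$$F_2\longrightarrow\mathbb R^2,\qquad H_2\longmapsto\big(u\cdot\nabla H_2(u),\ g\cdot\nabla H_2(u)\big)\tag{15}$$

is onto.

Suppose first that $F_2$ contains all quadratic forms. Take any non-zero $H\in F_3$. We need only a point $u$ where $H(u)\neq0$ and $g$ is not parallel to $u$. If there were none, $H(\xi)/|\xi|^3$ would be a non-zero constant on an open set. Then $H^2=C|\xi|^6$ identically, with $C>0$. This is impossible, because an odd function has a zero on the unit sphere when $m\ge2$.

Suppose next that $\dim F_3\ge2$. A combination of two independent cubes of linear forms, with both coefficients non-zero, is not such a cube, since its Hessian has rank two at a general point. We can thus choose $H\in F_3$ which is not a multiple of the cube of a linear form.

Write $g=\nabla H$ and $G=\nabla^2H$, so that $g\cdot\xi=3H$ and $G\xi=2g$. Assume that $Gg=\lambda g$, for some scalar function $\lambda$, wherever $H\ne0$. Taking the product with $\xi$ gives $2|g|^2=3\lambda H$, and so

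$$\nabla\big(|g|^6/H^4\big)=\big(6\lambda H-4|g|^2\big)|g|^4H^{-5}g=0 .$$

Consequently $(|g|^2)^3=CH^4$ as polynomials, with $C>0$. By unique factorization, every irreducible factor of $H$ has multiplicity divisible by three. This makes $H$ a multiple of a cube, contrary to its choice.

Thus $g$ and $Gg$ are independent at some point where $H\ne0$. By homogeneity we may take this point to be a unit vector $u$. The form $H_2=\partial_wH$ belongs to $F_2$ by Lemma 1, and its image under (15) is $(2w\cdot g,\ w\cdot Gg)$. These images fill $\mathbb R^2$, which proves the claim.

Rescale $H$ so that $H(u)=-2$, and take $H_3=H$ in (12). Put $e=u+\nabla H_2(u)$. By the claim we can choose $H_2$ with

$$e\cdot u=8,\qquad e\cdot g=-30.$$

We have $\nabla P(vu)=-u+ve+v^2g$. At $\xi=0$ the correction is $u$, and its derivative in the direction $u$ is $-e$. Therefore

$$\varphi(v)=\tfrac12-v+4v^2-2v^3,$$

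$$\dot\varphi(v)=(-u+ve+v^2g)\cdot(u-ve)=-1+16v+(g\cdot u-|e|^2)v^2+30v^3 .$$

By (3) and (5) we again have $\alpha=0$, $\beta=1$ and $\dot\alpha=1$. The last assertion of the theorem follows from Theorem 1. ∎

Theorem 3 is a local statement and does not itself supply conditions b and c. They hold automatically, for all data and starting values, if $f$ has full rank on all of $\mathbb R^m$ and $|f(\theta)|\to\infty$ as $|\theta|\to\infty$. One then takes for $S$ a large ball.

For a common class of regressions, Theorems 2 and 3 give a complete classification.

**Corollary.** *Let $\psi$ be real analytic on $\mathbb R$ and let $m\ge3$. The regression $\psi(x\cdot\theta)$, $x\in\mathbb R^m$, is free of false convergence for all inputs, data and starting values if and only if $\psi$ is a polynomial of degree at most two.*

*Proof.* Sufficiency is Theorem 2. For any other $\psi$ we have $\psi^{(j)}(0)\ne0$ for some $j\ge3$. Choose non-zero inputs $x_i$ whose powers $(x_i\cdot\xi)^j$ span the forms of degree $j$. The derivatives of order $j$ at $\theta=0$ show that

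$$d\ge\binom{m+j-1}{j}\ge\binom{m+2}{3}>\tfrac12m(m+3).$$

The inputs span $\mathbb R^m$, so $J$ has full rank wherever no $\psi'(x_i\cdot\theta)$ vanishes. Theorem 3 applies. ∎

One might hope to escape by using more than three points. Fix nodes $0=v_0<v_1<\dots<v_r\le1$ with $r\ge2$. Let the first trial step be

$$V=R(\varphi(v_0),\dots,\varphi(v_r)),$$

and let it be accepted whenever $0<V<1$ and $Q$ decreases. We call the rule *regular* if it has three properties:

- $R$ is unchanged when $\varphi$ is multiplied by a positive number or shifted by a constant;
- $R$ is continuously differentiable near the values of $v^2$;
- $R$ returns $s$ for the values of $(v-s)^2$ when $|s|$ is small.

The vertex of a least squares parabola is regular. So is the local minimum point, near $0$, of the interpolating polynomial.

**Theorem 4.** *Let $f$ be real analytic, with $J$ of rank $m$ somewhere and $d\ge\binom{m+2r+1}{m}$. Then every regular rule on $r+1$ fixed nodes converges falsely on a non-empty open set of pairs $(y,\theta_0)$.*

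*Proof.* Take $N=2r+2$. Since $d>n_{N-1}$, Lemma 1 gives $F_N\ne0$. Hermite interpolation provides a polynomial $p$ of degree at most $N$ with

$$p(v_i)=v_i^2,\qquad p'(v_i)=v_i-1\quad(0\le i\le r),\qquad p''(0)=0.$$

Apply Lemma 3. By (14), $\varphi$ and $\dot\varphi$ agree at the nodes with the value and the $s$-derivative, at $s=0$, of the parabola $v^2+s(v-1)$. This parabola has its vertex at $-s/2$. Hence $V=0$ and $\dot V=-\frac12$ in the limiting problem. The proofs of Lemma 2 and Theorem 1 now apply, with (7) in place of (6). ∎

## 5. Illustration by the Exponential Regression

Hartley's illustration is Mitscherlich's law $L+Be^{Kx}$. For $K\ne0$, a non-trivial combination of the functions $1,e^{Kx},xe^{Kx},\dots,x^je^{Kx}$ has at most $j+1$ real zeros, counted with multiplicity. This follows from Rolle's theorem. With at least three distinct inputs, $J$ therefore has full rank when $B\ne0$ and $K\ne0$.

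With at least six distinct inputs the same fact gives $n_3=5$ and $n_4=6$. The first case in the proof of Theorem 3 then applies, in particular to the six inputs Hartley used, for suitably chosen data.

We now keep the data fixed and change only the origin of the input scale. Consider

$$f_i=L+Be^{K(x_i+X)},\qquad i=1,\dots,n.\tag{16}$$

The family of fitted curves does not depend on $X$.

**Theorem 5.** *Suppose that at least three inputs are distinct. Suppose also that, for $X=0$, $Q$ has a stationary point $(\hat L,\hat B,\hat K)$ with $\hat B\hat K\ne0$ and positive definite Hessian. Then, for the same data, model (16) has a trap for all sufficiently large $|X|$.*

*Proof.* Label the points of the parameter space by $L,q,\kappa$, where

$$Be^{KX}=\hat Bq,\qquad K=\hat K+\kappa/X.$$

Thus $f_i=L+\hat Bqe^{Kx_i}$. The search lines remain straight in the original parameters $L,B,K$.

Let $c_0(K)$, $\hat Bc_1(K)$ and $\hat Bc_2(K)$ be the coefficients of the linear regression of $y$ on $1$, $e^{Kx}$ and $xe^{Kx}$. They are analytic near $\hat K$, where $(c_0,c_1,c_2)=(\hat L,1,0)$. Since $JD$ is the projection of $y-f$ on these three vectors, the rates of change of $L,q,K$ along the correction are

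$$D_L=c_0-L,\qquad D_q=c_1-q,\qquad D_K=c_2/q.$$

At the stationary point, the derivative of this field in the coordinates $L,q,K$ is triangular, with diagonal $-1,-1,c_2'(\hat K)$. By (2) it also equals $-(2J^TJ)^{-1}\nabla^2Q$, whose eigenvalues are negative. Hence $\lambda=-c_2'(\hat K)$ is positive. If the residuals vanish, this matrix is $-I$ and $\lambda=1$.

Along the search line $L$, $B$ and $\kappa$ are linear in $v$, so that

$$q(v)=\{q+v(D_q-qD_\kappa)\}e^{vD_\kappa},\qquad D_\kappa=Xc_2(\hat K+\kappa/X)/q .\tag{17}$$

All these expressions are analytic in $L,q,\kappa$ and $1/X$, including at $1/X=0$, provided $q\ne0$. The same is then true of $\alpha$, $\beta$ and $\dot\alpha$. It suffices to find, for $1/X=0$, a point satisfying (6) at which $\partial\alpha/\partial q\ne0$. The implicit function theorem will then give a trap for all large $|X|$.

Set $1/X=0$ and $L=\hat L$. Then $D_L=0$ and

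$$Q=\hat Q+A(q-1)^2,\qquad A=\hat B^2\sum_ie^{2\hat Kx_i},$$

where $\hat Q$ is the value at the stationary point. We omit $\hat Q$ and the factor $A$, which do not affect (6). With $k=-D_\kappa=\lambda\kappa/q$ we have

$$q(v)=\{q+v(1-q+kq)\}e^{-kv},\qquad \dot q=1-q,\qquad \dot k=-k(\lambda+1-q)/q.\tag{18}$$

Put

$$z=e^{-k/2},\qquad p=2q(\tfrac12)=(1+q+kq)z,\qquad w=q(1)=(1+kq)z^2.$$

With subscripts denoting partial derivatives,

$$\begin{aligned}
\alpha&=(2-p)^2-(1-w)^2-3(q-1)^2,\\
\alpha_q&=-2(2-p)(1+k)z+2(1-w)kz^2-6(q-1),\\
\alpha_k&=(2-p)(p-2qz)-2(1-w)(w-qz^2),\\
\dot\alpha&=\dot q\,\alpha_q+\dot k\,\alpha_k .
\end{aligned}\tag{19}$$

Consider the strip $1\le q\le2$, $k\ge2$. In it $q(v)$ is positive and strictly decreasing in $v$, and

$$q(\tfrac12)+q(1)\le(\tfrac32+k)e^{-k/2}+(1+2k)e^{-k}\le\tfrac72e^{-1}+5e^{-2}<2 .$$

Therefore $\varphi(\frac12)<\varphi(1)<1$. It follows that $\alpha(2,k)<0$. It also follows that $\beta=\frac43\{\varphi(1)-\varphi(\frac12)\}>0$ wherever $\alpha=0$ in the strip.

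On the edge $q=1$ we have

$$\alpha(1,2)=(2-4/e)^2-(1-3/e^2)^2<0,$$

whereas $\alpha(1,k)\to3$ as $k\to\infty$. Let $k_0>2$ be the largest zero of $\alpha(1,k)$. At $(1,k_0)$ we have $\alpha_k\ge0$. Also $2-p=1-w>0$ there, so that

$$\alpha_q=2(1-w)z(k_0z-1-k_0)<0 .$$

Now $\alpha$ is a concave quadratic in $q$, since its leading coefficient is at most $(1+k)^2e^{-k}-3<0$. For $k\ge k_0$ its larger root $\bar q(k)$ is thus simple and continuous. It equals $1$ at $k_0$ and lies in $(1,2)$ for $k>k_0$.

Follow $\dot\alpha$ along the curve $q=\bar q(k)$. At $k_0$ it equals $-\lambda k_0\alpha_k\le0$. As $k\to\infty$ we have $\bar q\to2$, $\alpha_q\to-6$ and $k\alpha_k\to0$, so $\dot\alpha\to6$. Hence $\dot\alpha$ has a last zero on the curve, and $\beta>0$ there. Just beyond this zero we have $0<\dot\alpha<2\beta$ and $q>1$. This is the required point. ∎

We next give an example in which all of Hartley's conditions can be verified. Take eight equally spaced inputs, with responses lying exactly on the curve $256-256\cdot2^{-x}$.

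**Table 1.** *Error-free data for model (16)*

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y$ | 128 | 192 | 224 | 240 | 248 | 252 | 254 | 255 |

**Theorem 6.** *For the data of Table 1 and every sufficiently large $|X|$, there are a set $S$ and a ball $U$ of starting values satisfying conditions a to c, such that the true parameter is the only stationary point in $S$. From every point of $U$ the exact method converges to the true parameter, while the short cut converges falsely to a point with $Q>3000$.*

*Proof.* Here $\lambda=1$, $\hat Q=0$ and $A=21845$. Take $k=2\log10$, so that $z=1/10$. Formula (19) gives the following rounded values.

**Table 2.** *Location of the trap*

| $q$ | $p$ | $w$ | $\alpha$ |
|---|---|---|---|
| 1.373 | .869590 | .073229 | +.0015 |
| 1.374 | .870150 | .073275 | −.0019 |

Throughout the interval between these two values of $q$,

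$$3.41<-\alpha_q<3.43,\qquad .56<\alpha_k<.57,\qquad 2.09<-\dot k<2.11 .$$

At the zero of $\alpha$ we therefore have $.06<\dot\alpha<.12$, while $\beta=(1-w)^2-(q-1)^2>.71$. This point satisfies (6), and $3039<A(q-1)^2<3056$. For large $|X|$, Theorem 1 supplies a ball $U$ from which the short cut converges falsely, with the starting values and the limits in the region $3000<Q<3100$.

We show next that the true parameter is the only stationary point with $BK\ne0$. At such a point the residuals are values of a combination of $1$, $2^{-x}$ and $e^{Kx}$. Unless this combination vanishes identically, it has at most two real zeros, counted with multiplicity.

In that event choose a combination of $1,e^{Kx},xe^{Kx}$ which changes sign at exactly the same places, and has the same signs elsewhere. For no change of sign take a constant. For one change take a multiple of $e^{Kx}-\text{const}$. For two changes prescribe the two zeros, which are then simple and the only ones. The inner product of this combination with the residual vector is positive, contrary to the Least Squares equations. Hence the first combination vanishes identically, and the point is the true parameter.

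It remains to construct $S$. For $K\ne0$ let $\pi(K)$ be the minimum of $Q$ over $L$ and $B$. As $K\to-\infty$ or $+\infty$, the first or the last observation is fitted exactly and the others by their mean. As $K\to0$ the fit tends to the regression line. Thus

$$\pi(-\infty)=5461-\frac{127^2}{7}>3156,\qquad \pi(+\infty)=4\pi(-\infty),$$

$$\pi(0\pm)=21845-\frac{255^2}{8}-\frac{1291^2}{168}>3796 .$$

The minimizing $B$ is never zero, because $y$ and $e^{Kx}$ are both strictly monotone. A zero of $\pi'$ with $K>0$ would therefore give a stationary point of the kind just excluded. So $\pi$ is monotone on $(0,\infty)$ and exceeds $3796$ there.

If $K=0$, or if $K<0$ and $B\ge0$, the fitted curve is non-increasing. Then $Q$ is at least the sum of squares of $y$ about its mean, which exceeds $13716$.

On the set $\{Q\le3100\}$, therefore, $K$ is confined to a compact subset of $(-\infty,0)$. For these $K$ the parameters $L$ and $B$ are bounded, and $B<0$. This set is thus a compact subset of the region $\{B<0,\ K<0\}$. Let $S$ be a closed box in that region containing it in its interior. Conditions b and c hold for all starting values in $U$. By Hartley's theorem the exact method converges to the only stationary point in $S$. ∎

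At the false limits the exponential part of the fitted curve is about 37 per cent too large, although the data contain no error.

## 6. Statistical Properties of the Computed Estimates

Let the responses now carry independent normal errors with mean zero and variance $\sigma^2>0$. Every non-empty open set of data has positive probability. For each model in Theorem 3 there is consequently a fixed ball of starting values from which the short cut converges falsely with positive probability, whatever the true parameter and the variance. This probability may be very small, since the residual (13) may be large.

In the example of Theorem 6 the probability can be close to one. Fix a large $X$, take the entries of Table 1 as the expectations, and observe each input $\ell$ times. The sum of squares is, apart from a constant, $\ell$ times that of the eight means. Both methods therefore act as they would on the means.

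By Theorem 1, if the means are close enough to their expectations, the short cut converges falsely from every point of $U$. Its limits lie in a fixed closed ball which does not contain the true parameter.

For such means conditions b and c persist, because $\sqrt Q$ changes by at most the norm of the change in the data. The unique stationary point in the compact set $S$ is non-degenerate, so it moves continuously with the means and remains unique. It is the absolute minimum, and the exact method converges to it.

Hence, as $\sigma^2/\ell\to0$, the probability of false convergence tends to one. From the same fixed starting value in $U$, the exact method gives a consistent estimator and the short cut an inconsistent one.

## 7. Some Comparisons with Earlier Work

It is well known that a descent method can stop short if its steps are allowed to become too small. Dennis and Schnabel (1983, Section 6.3) illustrate this with prescribed step lengths, and they describe the safeguards now customary with interpolation. We claim no novelty for that warning. What is shown here is that Hartley's formula generates such steps by itself, that it does so stably, and that it does so for some data in every analytic model covered by Theorem 3.

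The best known failures of Newton and Gauss-Newton line searches have another cause. Powell (1970) found convergence to a non-stationary point at which the Jacobian is singular, and Byrd, Marazzi and Nocedal (2004) analyzed this behavior. Mascarenhas (2014) constructed a divergent Gauss-Newton sequence with exact line searches in seven variables. By Hartley's argument, an exact search cannot accumulate at a non-stationary point of full rank. Asl and Overton (2020) obtained failure of the gradient method which is stable under changes of the starting point, but their objective is not differentiable.

Our limits are regular points of analytic models, and the models are given in advance instead of being built around the iterates. We know of no earlier result of the kind expressed by the threshold (1). We have not decided whether the separate bound $d\ge4$ for one parameter is best possible. We also make no assertion about Hartley's fertilizer data on his centered scale, where his two runs succeeded.

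Two practical points follow from the proofs. First, near a trap the changes in both $\theta$ and $Q$ decay geometrically, so a stopping rule based on either will announce convergence. The size of the full correction $D$ reveals the failure. A sufficient decrease test of Armijo's kind would not by itself prevent it, because arbitrarily short steps pass that test.

Second, a footnote of Hartley's records an alternative, due to K. Ruedenberg, in which the parabola uses the exact slope $\varphi'(0)$ in place of $\varphi(\frac12)$. For that parabola the bound (10) is automatic. With the same conventions for the trial step and for halving, the proof of Theorem 2 then excludes false convergence for every model satisfying condition a. As in Theorem 2, this does not assert that the iterates converge. It does give a definite reason for preferring Ruedenberg's parabola to the three-point one.

## References

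Asl, A. and Overton, M. L. (2020), Analysis of the gradient method with an Armijo-Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35, 223–242.

Byrd, R. H., Marazzi, M. and Nocedal, J. (2004), On the convergence of Newton iterations to non-stationary points. *Math. Programming* 99, 127–148.

Dennis, J. E. and Schnabel, R. B. (1983), *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall.

Griffiths, P. and Harris, J. (1979), Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* (4) 12, 355–452.

Hartley, H. O. (1961), The modified Gauss-Newton method for the fitting of non-linear regression functions by least squares. *Technometrics* 3, 269–280.

Mascarenhas, W. F. (2014), The divergence of the BFGS and Gauss Newton methods. *Math. Programming* 147, 253–276.

Powell, M. J. D. (1970), A hybrid method for nonlinear equations. In *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, ed.), 87–114. Gordon and Breach.
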